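# Dimension-Free Stability of the Optimal Filter for Open Linear Population Networks with Log-Concave Sensors

Claude

*Autonomous unpublished manuscript*

Abstract— **We study filtering for a population moving independently among $D$ rooms and observed through noisy room counts. Suppose that each room turns over at least a fraction $\eta$ of its nominal population per step, that each sensor likelihood is log-concave, and that initial counts and likelihood peaks are at most $B$ times nominal. We prove that the optimal filter forgets its initial condition at exponential rate at least $\eta^6/(2B^2)$ on every such record. The rate does not otherwise depend on the number of rooms, the graph, the population size or the accuracy of the sensors. For fixed $\eta$ and $B$, this yields an online filter with logarithmic memory whose cost per step is polynomial in $D$ and the population, and independent of time. The underlying correlation bound fails for quartic power law noise, even in one room.**

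## I. INTRODUCTION

An approximate filter can run indefinitely if old errors are forgotten, so the stability of the optimal filter is a basic question in online estimation. The classical theory derives stability from a Doeblin condition on the signal [2], [3], [4]. In a system with many components the Doeblin constant, and with it the guaranteed rate, is typically exponentially small in the dimension. The difficulty is real, since in infinite dimension sufficiently accurate observations can destroy the ergodicity of a signal [5]. Sharper theories exist for linear Gaussian models [6], for certain diffusions under log-concavity assumptions [7], [8], and for random fields whose components interact weakly [9].

Population networks of the kind simulated by tau-leaping [10] fall outside these classes. Their states are integer vectors, conservation of individuals couples the coordinates strongly, and a sensor may count exactly. Maginnis, West and Dullerud [1] introduced anticorrelated particle filters for such systems, with building occupancy as the application. They proved convergence in one dimension at a fixed time, and observed smaller gains on a six node airport than in a single room. In high dimension, importance weights are known to collapse [11]. Other approaches to aggregate counts use Gibbs sampling [12] or a Gaussian approximation [13]. Recent approximation schemes for matroid intersection and weighted flows [14], [15] evaluate related sums in time polynomial in the size of the whole instance. This leaves open how much of the past a filter for a large network needs.

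We answer this question for linear rates and log-concave single-room likelihoods, under the turnover and size conditions (H1) and (H2) below. If the total nominal population is $M$, any two filters started from counts at most $B$ times nominal satisfy

$$\|\pi_{t|t}-\pi'_{t|t}\|\le BM\exp\!\Big(-\frac{\eta^6}{2B^2}\,t\Big)$$

in total variation on the entire state. To our knowledge this is the first dimension-free rate for this class of filters. The closest result is Whiteley's dimension-free Wasserstein contraction for linear diffusions with log-concave likelihoods [8]. The absence of a phase transition in the monomer-dimer model [16] is a related discrete phenomenon.

The proof identifies a form of anticorrelation in the optimal filter itself. It combines the Lorentzian signature of Brändén and Huh [17] with the discrete Bochner method of [18], using edge weights suggested by the single-defect states of [14]. These tools give only nonnegative curvature. Our main contribution is a strictly positive margin in the signature condition which survives motion, conditioning and turnover without deteriorating.

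Section II describes the model and defines this margin. Section III shows that it propagates, proves the stability theorem, and gives a counterexample for the noise law of [1]. Section IV constructs the online filter, and Section V concludes.

## II. PRELIMINARIES

### A. Linear Population Networks

The state is a vector $x\in\mathbb N^D$ of room counts, where $\mathbb N=\{0,1,\dots\}$. We write $|x|=\sum_i|x_i|$ and $x!=\prod_i x_i!$. Inequalities between vectors hold componentwise.

A *linear step* $(P,\nu)$ consists of a substochastic matrix $P$ and a vector $\nu\ge0$. Each occupant of room $i$ independently moves to room $j$ with probability $P_{ij}$, or leaves the network with probability $\xi_i=1-\sum_jP_{ij}$. Independently, room $j$ receives $\mathrm{Pois}(\nu_j)$ arrivals.

This is the exact transition law of a continuous time network with Poisson sources and linear, possibly time dependent, rates [19]. It is also the law of a multinomial leap of such a network. The Poisson leap, which can produce negative counts, is not of this form.

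Let $K_t$ be the kernel of a linear step $(P_t,\nu_t)$ taking $X_{t-1}$ to $X_t$. Fix $0<\eta\le1/2$. We assume that there are strictly positive row vectors $m_t$, the *nominal populations*, such that for $t\ge1$

$$\sum_jP_{t,ij}\le1-\eta,\qquad \nu_t\ge\eta m_t,\qquad m_{t-1}P_t+\nu_t\le m_t. \tag{H1}$$

One may think of $m_t$ as the prior mean. Under (H1), every entry of $K_t$ is positive.

### B. Optimal Filtering

The reading in room $j$ at time $t$ contributes a likelihood $g_{t,j}(X_{t,j})$. An unobserved room has $g_{t,j}\equiv1$. A function $g:\mathbb N\to[0,\infty)$ is *log-concave* if its support is a nonempty interval and $g(n)^2\ge g(n-1)g(n+1)$. Fix $B\ge1$. We assume:

$$\text{each } g_{t,j}\text{ is log-concave and attains its maximum at some } y_{t,j}\le Bm_{t,j}. \tag{H2}$$

No bound on the slope or curvature of $\log g_{t,j}$ is required. Exact counts, binomial detection, Poisson counts and additive log-concave noise all give log-concave likelihoods.

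With $g_t(x)=\prod_jg_{t,j}(x_j)$, the posterior law of the path is

$$\mathbb P^g(x_0,\dots,x_T)\propto\frac{m_0^{x_0}}{x_0!}\,g_0(x_0)\prod_{t=1}^TK_t(x_{t-1},x_t)\,g_t(x_t). \tag{1}$$

The factor $g_0$ also satisfies (H2). It can encode any deterministic initial state in the box $\Lambda_0$, where $\Lambda_t=\{x\in\mathbb N^D:x\le Bm_t\}$.

Let $\pi^x_{t|T}$ be the law of $X_t$ given $X_0=x$ and the readings up to time $T$. For an initial law $\mu$, the corresponding law $\pi^\mu_{t|T}$ is a mixture of the $\pi^x_{t|T}$ over the support of $\mu$. The optimal filter is the case $T=t$. We use the distance $\|\pi-\pi'\|=\sup_A|\pi(A)-\pi'(A)|$, and set

$$\kappa=\frac{B}{\eta^2},\qquad \delta=\frac\eta\kappa=\frac{\eta^3}{B}\le\frac18,\qquad \gamma=\frac{\delta^2}{2}. \tag{2}$$

### C. Anticorrelated Weights

We represent a measure $\alpha$ on $\mathbb N^D$ by its *weight* $a(x)=x!\,\alpha(x)$. Let $S_ia(x)=a(x+e_i)$, and let $S_0$ be the identity.

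A linear step with kernel $K$ changes a generating function $A(z)$ into $e^{\nu\cdot(z-1)}A(\xi+Pz)$. It therefore acts forward on weights, and backward on bounded functions, by

$$a'(x)=e^{-|\nu|}\Big[\prod_j\Big(\nu_j+\sum_iP_{ij}S_i\Big)^{x_j}e^{\xi\cdot S}a\Big](0), \tag{3}$$

$$K\beta(x)=e^{-|\nu|}\Big[\prod_i\Big(\xi_i+\sum_jP_{ij}S_j\Big)^{x_i}e^{\nu\cdot S}\beta\Big](0). \tag{4}$$

Call $a$ *admissible* if $a>0$ and $S_ia\le c_ia$ for some constants $c_i$. Then (3) converges and gives

$$\nu_ja'\le S_ja'\le(cP+\nu)_j\,a'. \tag{5}$$

Two special steps will be used: *thinning* $((1-\eta)I,0)$ and *immigration* $(I,\nu)$.

Call a symmetric matrix or quadratic form *hyperbolic* if it has exactly one positive eigenvalue. If $Q_{00}>0$, this is equivalent to

$$(u^{\mathsf T}Qe_0)^2\ge Q_{00}\,u^{\mathsf T}Qu\quad\text{for all }u. \tag{6}$$

Provided a positive diagonal entry remains, hyperbolicity is preserved by limits, linear substitutions, and lowering diagonal entries.

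Label the $|x|$ individuals of a state $x$, and let $x-k$ be the state with individual $k$ removed. For $a>0$, define a symmetric matrix $Q=Q_a(x)$, indexed by $0$ and the individuals, by

$$Q_{00}=a(x),\quad Q_{0k}=a(x-k),\quad Q_{kl}=a(x-k-l)\ \ (k\ne l),\quad Q_{kk}=\delta\,\frac{a(x-k)^2}{a(x)}. \tag{7}$$

Hyperbolicity limits the positive correlation between removals of individuals. With $\delta=0$ it is a Lorentzian signature condition, and the diagonal in (7) is the margin. We use three classes:

- $\mathcal C^+$ consists of the positive $a$ for which every $Q_a(x)$ is hyperbolic.
- $\mathcal C\supset\mathcal C^+$ consists of the positive $a$ for which every $Q_a(x)$ is hyperbolic on the subspace of vectors that are constant on the individuals of each room.
- $\mathcal L$ consists of the bounded positive $\beta$ for which every matrix $[S_iS_j\beta(x)]_{0\le i,j\le D}$ is hyperbolic.

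The classes $\mathcal C$ and $\mathcal C^+$ are closed under positive pointwise limits and under multiplication by $c\prod_i\theta_i^{x_i}$ with $c,\theta_i>0$. By (6), the Poisson weight $a(x)=m^x$ belongs to $\mathcal C^+$.

## III. STABILITY OF THE OPTIMAL FILTER

### A. Propagation of Anticorrelation

Motion between rooms preserves $\mathcal C^+$, whereas a sensor preserves only $\mathcal C$. Turnover will bring the weight back from $\mathcal C$ to $\mathcal C^+$ with the same $\delta$.

*Lemma 1:* If $a\in\mathcal C$ and $\eta m_ia\le S_ia\le\kappa m_ia$ for all $i$ and some $m>0$, then $a\in\mathcal C^+$.

*Proof:* The matrix $Q_a(x)$ commutes with permutations of the individuals within a room. It therefore splits into its restriction to the room-constant vectors and, for each room with $x_i\ge2$, its restriction to the zero-sum vectors on that room. On the latter it is the scalar

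$$\delta\,\frac{a(x-e_i)^2}{a(x)}-a(x-2e_i).$$

This is nonpositive, because any two values of $S_ia/a$ have ratio at least $\eta/\kappa=\delta$. ■

*Lemma 2:* If $a\in\mathcal C^+$ is admissible and the weight $a'$ in (3) is positive, then $a'\in\mathcal C^+$.

*Proof:* Call a nonzero operator $v=\sum_{i=0}^Dv_iS_i$ with all $v_i\ge0$ a generalized individual. For a list $\mathbf v=(v^1,\dots,v^n)$, put $a(\mathbf v)=[v^1\cdots v^na](0)$ and define $Q(\mathbf v)$ by (7). We claim that every $Q(\mathbf v)$ is hyperbolic.

Append an entry $v$ to a list $\mathbf v$. Then

$$Q(\mathbf v,v)=\begin{pmatrix}A_v&b\\ b^{\mathsf T}&\delta a(\mathbf v)^2/a(\mathbf v,v)\end{pmatrix},\qquad b=Q(\mathbf v)e_0,$$

and $b$ does not depend on $v$. Taking the Schur complement of the last entry shows that this matrix is hyperbolic exactly when

$$A_v\preceq\frac{a(\mathbf v,v)}{\delta\,a(\mathbf v)^2}\,bb^{\mathsf T}. \tag{8}$$

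The right side is linear in $v$. So are the entries of $A_v$, except for the diagonal entries belonging to individuals. Those have the form $\delta s^2/t$ with $s,t$ linear in $v$, and are thus convex and homogeneous. Hence the $v$ satisfying (8) form a convex cone.

The claim holds by assumption for lists drawn from $S_1,\dots,S_D$. Appending $S_0$ preserves it, since $A_{S_0}=Q(\mathbf v)\preceq bb^{\mathsf T}/a(\mathbf v)$ by (6), and $\delta\le1$. The cone property now extends the claim to arbitrary lists, one entry at a time.

In (3), replace $e^{\xi\cdot S}$ by $(1+\xi\cdot S/J)^J$. Up to a positive constant, the matrix (7) of the resulting weight is a principal submatrix of some $Q(\mathbf v)$, so it is hyperbolic. Let $J\to\infty$. ■

*Lemma 3:* The class $\mathcal C$ is preserved by

1. multiplication by a positive log-concave function of one coordinate;
2. thinning, when the weight is admissible;
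3. immigration.

*Proof:* We act on one room $i$ at a time. Fix the counts in the other rooms. Fix also a vector $f$ which is constant on each of those rooms, arbitrary at index $0$, and zero on room $i$. At the state with $n$ individuals in room $i$, let $a_n$ be the weight and put

$$R_n=\frac{f^{\mathsf T}Qe_0}{a_n},\qquad U_n=R_n^2-\frac{f^{\mathsf T}Qf}{a_n}.$$

For $n\ge1$, with $a_{-1}=0$, put

$$\Delta_n=R_n-R_{n-1},\qquad r_n=\frac{a_{n-2}a_n}{a_{n-1}^2},\qquad G_n=1-\frac\delta n-\Big(1-\frac1n\Big)r_n<1.$$

Give each individual of room $i$ the coefficient $u$, and set $z=nua_{n-1}/a_n$. Inequality (6) becomes $U_n+2z\Delta_n+G_nz^2\ge0$. Thus $a\in\mathcal C$ exactly when, for all the choices above,

$$U_n\ge0\ \ (n\ge0),\qquad G_n\ge0\ \text{ and }\ \Delta_n^2\le G_nU_n\ \ (n\ge1). \tag{9}$$

*Sensors.* Multiplying $a_n$ by a positive log-concave $g(n)$ leaves $R_n$ and $U_n$ unchanged and does not increase $r_n$. This preserves (9).

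For the other two operations, primes denote the new quantities. Suppose that $a'_n=a_n+ha_k$, where $h>0$ does not depend on the other rooms, and let $p=ha_k/a'_n$. Linearity and the convexity of the diagonal in (7) give

$$R'_n=(1-p)R_n+pR_k,\qquad U'_n\ge(1-p)U_n+pU_k-p(1-p)(R_n-R_k)^2. \tag{10}$$

*Thinning.* Consider $a'=(1+hS_i)a$, with $h$ so small that $hS_ia\le a$. By (9) and (10),

$$U'_n\ge(1-p)U_n+p\big(1-(1-p)G_{n+1}\big)U_{n+1}\ge0.$$

For $n\ge1$ put $\ell=ha_n/a_{n-1}\le1$ and $r=r_{n+1}$. Then

$$p=\frac{r\ell}{1+r\ell},\qquad \Delta'_n=\frac{\Delta_n}{1+\ell}+p\Delta_{n+1}.$$

The Cauchy–Schwarz inequality and (9) give $(\Delta'_n)^2\le\Gamma U'_n$, where

$$\Gamma=\frac{(1+r\ell)G_n}{(1+\ell)^2}+\frac{r\ell\,G_{n+1}}{1+r\ell-G_{n+1}}\ge0.$$

It remains to show that $\Gamma\le G'_n$. We have $G_{n+1}=1-(\delta+nr)/(n+1)$ and, for $n\ge2$,

$$r'_n=\frac{(1+r\ell)(r_n+\ell)}{(1+\ell)^2}.$$

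On substitution $r_n$ cancels, and for all $n\ge1$ we obtain

$$G'_n-\Gamma=\frac{\ell\,\big[n\delta(1+\ell)(1-r)^2+(\delta+r\ell)\big(1-2\delta+\delta r+(r-\delta)\ell\big)\big]}{n(1+\ell)^2\big(\delta+nr+(n+1)r\ell\big)}. \tag{11}$$

This is nonnegative because $\ell\le1$ and $\delta\le1/3$.

The operator $1+hS_i$ preserves the admissibility constants, so it can be iterated. Taking $h=\eta/J$ and $J\to\infty$ shows that $e^{\eta S_i}$ preserves $\mathcal C$. By (3), thinning applies these operators and then multiplies by $(1-\eta)^{|x|}$.

*Immigration.* Consider $a'_n=a_n+hna_{n-1}$, which multiplies the generating function by $1+hz_i$. Nothing changes at $n=0$. For $n\ge1$ put

$$\ell=\frac{hna_{n-1}}{a_n},\qquad p=\frac{\ell}{1+\ell},\qquad c=c_n=\Big(1-\frac1n\Big)r_n.$$

When $n=1$ we have $c=0$, and terms below with a factor $c$ are omitted. Now

$$U'_n\ge(1-p)(1-pG_n)U_n+pU_{n-1}\ge0,\qquad \Delta'_n=\frac{\Delta_n}{1+\ell}+\frac{c\ell\,\Delta_{n-1}}{1+c\ell}.$$

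Therefore $(\Delta'_n)^2\le\Gamma U'_n$, with

$$\Gamma=\frac{G_n}{1+\ell-\ell G_n}+\frac{c^2\ell(1+\ell)G_{n-1}}{(1+c\ell)^2}\ge0.$$

Since $c'_n=c(1+\ell)(1+c_{n-1}c\ell)/(1+c\ell)^2$, substitution gives

$$G'_n-\Gamma=\frac\delta n\left\{\frac{1+\ell}{1+c\ell}\left[\frac1{1+c\ell+\delta\ell/n}+\frac{(c\ell)^2}{(1-1/n)\,\ell\,(1+c\ell)}\right]-1\right\}. \tag{12}$$

The denominators in the square bracket sum to at most $(1+\ell)(1+c\ell)$. By Cauchy–Schwarz the bracket is at least $(1+c\ell)/(1+\ell)$, so (12) is nonnegative and (9) is preserved. Applying this operation $J$ times with $h=\nu_i/J$ and letting $J\to\infty$ gives immigration, up to a constant. ■

*Lemma 4:* The class $\mathcal L$ is preserved by multiplication by a bounded positive log-concave function of one coordinate, and by $\beta\mapsto K\beta$ for every linear step.

*Proof:* The multiplication rescales the rows and columns of $[S_iS_j\beta(x)]$ symmetrically and then possibly lowers one diagonal entry. This proves the first assertion.

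For the second we use [17, Thm. 2.25 and Cor. 2.11] in the following form. Suppose that a homogeneous polynomial of degree $N\ge2$ has all coefficients positive, and that each of its partial derivatives of order $N-2$ is a hyperbolic quadratic form. Then any $N-2$ derivatives in nonzero nonnegative directions also produce a hyperbolic form.

The polynomial $[(\sum_{i=0}^Dz_iS_i)^N\beta](0)$ satisfies these hypotheses. Hence the matrix with entries $[S_iS_jv^1\cdots v^{N-2}\beta](0)$ is hyperbolic for every list of generalized individuals. In (4), replace $e^{\nu\cdot S}$ by $(1+\nu\cdot S/J)^J$. The matrix to be tested is then obtained from one of these by the linear substitution $S_0\mapsto S_0$, $S_i\mapsto\xi_iS_0+\sum_jP_{ij}S_j$. Let $J\to\infty$. ■

### B. Exponential Forgetting

We next convert the margin into a Poincaré inequality. Write $\nabla_if(x)=f(x+e_i)-f(x)$.

*Lemma 5:* Let $a\in\mathcal C$, $\alpha=a/x!$ and $\beta\in\mathcal L$, and suppose that $\pi=\alpha\beta$ is a probability measure. If the constants $\lambda_i$ satisfy $\lambda_ia\ge\delta S_ia$, then every bounded $f$ satisfies

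$$\delta^2\operatorname{Var}_\pi f\le\mathcal E(f):=\sum_{x,i}\lambda_i\,\alpha(x)\beta(x+e_i)\,(\nabla_if(x))^2. \tag{13}$$

*Proof:* First set $\beta=0$ on $\{|x|>N\}$ and renormalize. Set $\alpha=0$ outside $\mathbb N^D$. On $\{|x|\le N\}$ define $L=L^++L^-$ by

$$L^+f(x)=\sum_i\lambda_i\frac{\beta(x+e_i)}{\beta(x)}\nabla_if(x),\qquad L^-f(x)=-\sum_i\lambda_i\frac{\alpha(x-e_i)}{\alpha(x)}\nabla_if(x-e_i).$$

This is an irreducible generator, reversible for $\pi$, with Dirichlet form $\mathcal E$. Put

$$\omega_{ij}(x)=\lambda_i\lambda_j\,\alpha(x)\beta(x+e_i+e_j).$$

Inequality (6) for $\beta$ remains valid after truncation, since its second order entries vanish when $|x|\ge N-1$. It gives

$$\mathbb E_\pi(L^+f)^2\ge\sum_{x,i,j}\omega_{ij}(x)\,\nabla_if(x)\,\nabla_jf(x).$$

For $a\in\mathcal C$, inequality (6) reads

$$\frac{\big(\sum_iu_i\alpha(x-e_i)\big)^2}{\alpha(x)}\ge\sum_{i,j}u_iu_j\,\alpha(x-e_i-e_j)+\delta\sum_iu_i^2\,\alpha(x-e_i)\frac{a(x-e_i)}{a(x)}.$$

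Take $u_i=\lambda_i\nabla_if(x-e_i)$, multiply by $\beta(x)$ and sum. The hypothesis on $\lambda_i$ yields

$$\mathbb E_\pi(L^-f)^2\ge\sum_{x,i,j}\omega_{ij}(x)\,\nabla_if(x+e_j)\,\nabla_jf(x+e_i)+\delta^2\mathcal E(f).$$

The cross term is exactly

$$\mathbb E_\pi[L^+f\,L^-f]=-\sum_{x,i,j}\omega_{ij}(x)\,\nabla_if(x+e_j)\,\nabla_jf(x).$$

Since $\omega_{ij}=\omega_{ji}$, these three relations combine to give

$$\mathbb E_\pi(Lf)^2\ge\sum_{x,i,j}\omega_{ij}(x)(\nabla_i\nabla_jf(x))^2+\delta^2\mathcal E(f)\ge\delta^2\mathcal E(f).$$

Testing on eigenfunctions shows that every nonzero eigenvalue of $-L$ is at least $\delta^2$. This is (13) for the truncated measure. Let $N\to\infty$. ■

*Theorem 6:* Assume (H1) and (H2) up to time $T$, and let $\gamma=\eta^6/(2B^2)$.

(a) Under the posterior (1), for $0\le s\le t\le T$ and all bounded $f,h$,

$$|\operatorname{Cov}(h(X_s),f(X_t))|\le e^{-\gamma(t-s)}\sqrt{\operatorname{Var}h(X_s)\,\operatorname{Var}f(X_t)}. \tag{14}$$

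(b) For $t\le T$, all $x,x'\in\Lambda_0$, and all initial laws $\mu,\mu'$ supported on $\Lambda_0$,

$$\|\pi^x_{t|T}-\pi^{x'}_{t|T}\|\le|x-x'|\,e^{-\gamma t},\qquad \|\pi^\mu_{t|T}-\pi^{\mu'}_{t|T}\|\le B|m_0|\,e^{-\gamma t}. \tag{15}$$

*Proof:* For (a), replace each likelihood $g$ by $g^\epsilon(n)=\max_kg(k)\epsilon^{|n-k|}$, where $0<\epsilon<1$. This function is positive and log-concave, has bounded successive ratios, and keeps the maximum and the maximizers of $g$. As $\epsilon\downarrow0$, the posterior converges in total variation by dominated convergence. It suffices to prove (14) for these likelihoods.

*Splitting a step.* Write $m=m_t$, $P=P_{t+1}$ and $\nu=\nu_{t+1}$. The kernel $K_{t+1}$ is the composition of thinning, immigration with mean $\eta m$, and the linear step

$$P'=\frac{P}{1-\eta},\qquad \nu'=\nu-\eta mP'.$$

By (H1), $P'$ is substochastic and $mP\le(1-\eta)m_{t+1}$, so $\nu'\ge0$. Also $mP'+\nu'=mP+\nu\le m_{t+1}$.

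*The forward weights.* Let $a_t$ be the weight of the law of $X_t$ just before $g_t$ is applied. We show by induction that

$$a_t\in\mathcal C^+,\qquad S_ia_t\le\kappa m_{t,i}\,a_t. \tag{16}$$

This holds for the Poisson weight $a_0$. Given (16), the weight $\tilde a=g_ta_t$ is admissible, and it lies in $\mathcal C$ by Lemma 3. Its thinning also lies in $\mathcal C$ and equals $(1-\eta)^{|x|}b(x)$, where

$$b(x)=\sum_{d\in\mathbb N^D}\frac{\eta^{|d|}}{d!}\,\tilde a(x+d).$$

Consider the term indexed by $d$ in $b(x+e_i)$. If $d_i\ge y_{t,i}$, it is at most $\kappa m_i$ times the term indexed by $d$ in $b(x)$, because $g_{t,i}$ is nonincreasing from $y_{t,i}$ on. If $d_i<y_{t,i}$, it is $(d_i+1)/\eta\le Bm_i/\eta$ times the term indexed by $d+e_i$ in $b(x)$. Thus the thinned weight has $i$th admissibility constant at most

$$(1-\eta)(\kappa+B/\eta)\,m_i=(\kappa-B)\,m_i.$$

Run the immigration over a time interval $0\le\sigma\le1$ at rates $\lambda=\eta m$, and let $a^\sigma$ be the weight at time $\sigma$. Lemma 3 and (5) give

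$$a^\sigma\in\mathcal C,\qquad \sigma\eta m_i\,a^\sigma\le S_ia^\sigma\le\kappa m_i\,a^\sigma. \tag{17}$$

By Lemma 1, $a^1\in\mathcal C^+$. Lemma 2 and (5), applied to $(P',\nu')$, now give (16) at time $t+1$.

*Contraction.* Let $Z_\sigma$ be the state during this immigration phase, and let $\beta^\sigma(x)$ be the likelihood of all later readings given $Z_\sigma=x$. Since $1\in\mathcal L$, Lemma 4 gives $\beta^\sigma\in\mathcal L$.

Under the posterior, $Z_\sigma$ has law proportional to $a^\sigma\beta^\sigma/x!$. It jumps from $x$ to $x+e_i$ at rate $\lambda_i\beta^\sigma(x+e_i)/\beta^\sigma(x)$. For bounded $f$, put

$$f_\sigma(x)=\mathbb E^g[f(X_{t+1})\mid Z_\sigma=x],\qquad V(\sigma)=\operatorname{Var}f_\sigma(Z_\sigma).$$

The process $f_\sigma(Z_\sigma)$ is a bounded martingale. Its expected quadratic variation shows that $V$ is absolutely continuous, with derivative equal to the form $\mathcal E(f_\sigma)$ of (13) at time $\sigma$. By (17), $\lambda_ia^\sigma\ge\delta S_ia^\sigma$, so Lemma 5 gives $V'\ge\delta^2V$. The Markov property and Jensen's inequality then give

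$$\operatorname{Var}\mathbb E^g[f(X_{t+1})\mid X_t]\le V(0)\le e^{-\delta^2}V(1)\le e^{-\delta^2}\operatorname{Var}f(X_{t+1}).$$

Iteration and Cauchy–Schwarz prove (a).

For (b), first let $x'=x+e_i$. Choose $g_0$ supported on $\{x,x'\}$, with values that give each state posterior probability $1/2$. This is possible because the kernels are positive, and this $g_0$ satisfies (H2). Apply (14) with $s=0$, $h(x)=1$, $h(x')=-1$ and $f=\mathbf 1_A$. The result is

$$|\pi^x_{t|T}(A)-\pi^{x'}_{t|T}(A)|\le e^{-\gamma t}.$$

Any two points of $\Lambda_0$ are joined inside $\Lambda_0$ by $|x-x'|\le B|m_0|$ unit steps. The triangle inequality gives the first bound in (15), and taking mixtures gives the second. ■

### C. Room Population Dynamics

Consider one room with $P=1/2$, $\nu=V/2$ and $m_t=V$, for a large integer $V$. Then (H1) holds with $\eta=1/2$.

Without sensors, the laws started from $0$ and from $V$ have means differing by $2^{-t}V$ and standard deviations $O(\sqrt V)$. They need order $\log V$ steps to merge, so the logarithmic forgetting time in (15) has the optimal order.

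The same room shows that log-concavity cannot simply be dropped. The noise used in [1] has a law proportional to $q(z)=\max(1,|z|)^{-4}$.

*Proposition 7:* Fix $T\ge1$. There are readings $y=y(V)\le2V$ such that, with $g_t(n)=q(y-n)$ for $0\le t\le T$, the posterior correlation between $\mathbf 1\{|X_0-y|\le\sqrt V\}$ and $\mathbf 1\{|X_T-y|\le\sqrt V\}$ tends to $1$ as $V\to\infty$.

*Proof:* For large $V$ take

$$\theta=\frac{9(T+1)}{2(T+3)},\qquad y=V+\big\lceil\sqrt{2\theta V\log V}\,\big\rceil.$$

Call a count *near* if it is within $\sqrt V$ of $y$. Under the prior, each $X_t$ is $\mathrm{Pois}(V)$, and the $k$-step law from $n$ is that of the independent sum $\mathrm{Bin}(n,2^{-k})+\mathrm{Pois}(V(1-2^{-k}))$.

By Stirling's formula, a specified near count has probability $V^{-1/2-\theta+o(1)}$. A $k$-step transition between two specified near counts has probability $V^{-1/2-\theta c_k+o(1)}$, where

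$$c_k=\frac{1-2^{-k}}{1+2^{-k}}\ge c_1=\frac13.$$

A count that is not near has likelihood at most $V^{-2}$, and $q$ is summable. Hence the paths with exactly $s\ge1$ near counts have unnormalized posterior mass at most

$$V^{-2(T+1-s)-s/2-\theta(s+2)/3+o(1)}=V^{-2(T+1)-3(T+1-s)/(T+3)+o(1)}.$$

The constant path $y$ has mass $V^{-2(T+1)+o(1)}$. The paths with no near count have at least this order of mass, since with prior probability at least $1/2$ all counts are $V+O_T(\sqrt V)$. Paths with $1\le s\le T$ are therefore negligible relative to each of the two extreme classes. Thus the probability that the two indicators differ is of smaller order than their variances. ■

## IV. MULTIDIMENSIONAL FILTERING WITH FINITE MEMORY

We now let the readings be generated by the model. Assume (H1), an initially empty network, and $|m_t|\le M$ for all $t$, where $M\ge1$.

### A. The Window Filter

Fix a window length $w$ and put $t_0=\max(0,t-w)$. Let $\hat\pi_t$ be the filter that starts from the empty state at time $t_0$ and uses the likelihoods $g_s\mathbf 1_{\Lambda_s}$ for $t_0<s\le t$. These truncated likelihoods satisfy (H2) whenever the original ones do. If a reading in the window violates (H2), define $\hat\pi_t$ arbitrarily.

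Let $p_t$ be the probability that some reading in the window violates (H2), or that $X_s\notin\Lambda_s$ for some $t_0\le s\le t$.

*Corollary 8:* For every $t$,

$$\mathbb E\|\hat\pi_t-\pi_{t|t}\|\le BMe^{-\gamma w}+p_t. \tag{18}$$

*Proof:* Suppose that the readings in the window satisfy (H2). Condition the true posterior further on $X_s\in\Lambda_s$ for $t_0\le s\le t$. This changes it by at most the posterior probability of the complementary event.

The resulting law of $X_t$ is a mixture of filters with the truncated likelihoods, started at points of $\Lambda_{t_0}$. If $t_0=0$ it equals $\hat\pi_t$. Otherwise it is within $BMe^{-\gamma w}$ of $\hat\pi_t$ by Theorem 6(b). Bound the error by $1$ on all other records and take expectations. ■

### B. Sampling the Window

Theorem 6 also shows that a two-block Gibbs sampler computes $\hat\pi_t$ efficiently. We count arithmetic operations, likelihood evaluations and draws from standard scalar distributions at unit cost.

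*Theorem 9:* Under the assumptions of this section, fix $\eta$ and $B$. Let $0<\varepsilon<1/2$ and $w=\lceil\gamma^{-1}\log(BM/\varepsilon)\rceil$. There is an algorithm which keeps only the readings of the last $w$ steps and, at each time $t$, outputs a state whose law $\tilde\pi_t$, given the readings, satisfies

$$\mathbb E\|\tilde\pi_t-\pi_{t|t}\|\le2\varepsilon+p_t.$$

Its cost per step is bounded by a polynomial in $D$, $M$ and $\log(1/\varepsilon)$ that does not depend on $t$.

*Proof:* By Corollary 8 it suffices to sample $\hat\pi_t$ within $\varepsilon$ when the window satisfies (H2). Relabel its times as $1,\dots,w$, with $X_0=0$. Shorter initial windows are treated in the same way.

*Intermediate states.* Put $\theta=\eta/3$. Split step $s$ into the three linear steps

$$\big((1-\theta)I,\ \theta m_{s-1}\big),\qquad(\bar P,\bar\nu),\qquad\big((1-\theta)I,\ \theta m_s\big),$$

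where

$$\bar P=\frac{P_s}{(1-\theta)^2},\qquad \bar\nu=\frac{\nu_s-\theta m_s}{1-\theta}-\theta m_{s-1}\bar P.$$

Their composition is $K_s$. Since $1-\eta\le(1-\theta)^3$, the rows of $\bar P$ sum to at most $1-\theta$, and $m_{s-1}\bar P\le(1-\theta)m_s$. It follows that $\bar\nu\ge\theta m_s$. Also $m_{s-1}\bar P+\bar\nu\le m_s$. Thus the refined chain satisfies (H1) with $\theta$ in place of $\eta$.

Let $W_s$ be the pair of unobserved intermediate states in step $s$. One sweep of the algorithm samples $W=(W_2,\dots,W_w)$ given $X=(X_1,\dots,X_w)$, and then samples $X$ given $W$.

*Number of sweeps.* Consider an interval of the Markov sequence $X_1,W_2,X_2,\dots,W_w,X_w$, conditioned on all entries outside it. We check that Theorem 6 applies to this conditional law.

Fixing an $X_s\in\Lambda_s$ is an exact reading satisfying (H2). Fixing a $W_s$ multiplies the weight of the adjacent $X$ by one-room kernels $k(n,n')$ of the form $(1-\theta,\theta m)$. Such a kernel is log-concave in $n$, by Lemma 4 and a limit. It is reversible for $\mathrm{Pois}(m)$, so $k(n,n')\,n'!/m^{n'}$ is log-concave in $n'$. These factors can therefore be absorbed into the last or first likelihood. That likelihood is supported on the box, so (H2) is retained.

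By (14) and the Markov property, the two parts of any split of the interval have conditional maximal correlation at most $\rho=\exp(-\theta^6/(2B^2))$. For two $\sigma$-fields $\mathcal F,\mathcal G$ with maximal correlation at most $\rho$, the sum of the conditional expectation operators has norm at most $1+\rho$ on centered functions. Therefore

$$(1-\rho)\operatorname{Var}f\le\mathbb E\operatorname{Var}(f\mid\mathcal F)+\mathbb E\operatorname{Var}(f\mid\mathcal G).$$

Apply this inequality along repeated bisections, as is standard for spin systems [20], down to single entries. If $f$ depends only on $X$, the entries $W_s$ contribute zero. Each entry $X_s$ contributes at most $\mathbb E\operatorname{Var}(f\mid W)$. Hence

$$\operatorname{Var}f\le w\,(1-\rho)^{-\lceil\log_2(2w)\rceil}\,\mathbb E\operatorname{Var}(f\mid W). \tag{19}$$

The sweep on $X$ is a positive semidefinite reversible kernel with Dirichlet form $\mathbb E\operatorname{Var}(f\mid W)$. By (19), its relaxation time is polynomial in $w$.

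Start from the path of likelihood maximizers. Its posterior probability is at least its prior probability. Letting everyone leave and be replaced at each step bounds the latter below by

$$\exp\big(-wM[1+B\log(B/\eta^2)]\big).$$

The usual spectral bound now gives error at most $\varepsilon/2$ after polynomially many sweeps.

*Cost of a sweep.* Given $W$, the counts $X_{s,j}$ are independent, with explicit laws on at most $BM+1$ values. Given $X$, the $W_s$ are independent.

To sample $W_s$, first decide which individuals at time $s-1$ are which individuals at time $s$. This is a random partial matching in which a pair in rooms $i,j$ has weight $P_{s,ij}/(\xi_{s,i}\nu_{s,j})$. An occupied room has $m_{s,j}\ge1/B$, so these weights are at most $B/\eta^2$. The Jerrum–Sinclair algorithm [21] samples weighted matchings within total variation $\varepsilon'$ in time polynomial in the number of vertices, the largest weight, and $\log(1/\varepsilon')$.

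Given the matching, the intermediate positions of the individuals are independent with explicit laws. Individuals who both arrive and leave within the step form an independent Poisson family. Choosing $\varepsilon'$ so that all the matching errors sum to $\varepsilon/2$ completes the proof. ■

### C. Building Population Dynamics

Take a building with constant linear rates in continuous time, in which every room can be reached from an entrance and can reach an exit. Then (H1) holds for some $\eta>0$, with $m_t$ the stationary mean. Multiplying all arrival rates by a common factor leaves $\eta$ unchanged. Our bounds are uniform over any family of buildings, of any size, that shares the same $\eta$ and $B$.

Suppose that the sensors report $X_{t,j}+N_{t,j}$, where the noises are independent with a fixed log-concave law having a mode at $0$. The likelihood then peaks at the positive part of the reading. Also, $X_{t,j}$ is Poisson with mean at most $m_{t,j}$. For $B\ge12$, a union bound over the events that a count or a noise exceeds $Bm_{s,j}/2$ gives

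$$p_t\le C\,D(w+1)\exp\Big(-cB\min_{s,j}m_{s,j}\Big),$$

where $C,c>0$ depend only on the noise law. Thus $B=12$ gives $p_t\le\varepsilon$ for all $t$ once the nominal room populations exceed a constant multiple of $\log(Dw/\varepsilon)$. Theorem 9 then has expected error at most $3\varepsilon$, uniformly in time.

The airport model of [1] also contains quadratic crowding rates and quartic noise. Our theorems do not cover those two features, and Proposition 7 shows that the second is a real obstruction to (14).

## V. CONCLUSION

For linear population networks satisfying (H1) and (H2), the optimal filter forgets at a rate determined only by the turnover $\eta$ and the relative size $B$ of the readings and initial counts. For fixed $\eta$ and $B$, a window of logarithmic length therefore suffices, and it can be sampled at a polynomial cost per step that does not grow with time. We have not optimized the powers of $\eta$ and $B$, and the bounds are not intended as practical estimates of running time. The sharp rate, a matching decay of correlations in space, and the case of nonlinear rates remain open.
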